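# Tree Boosted Varying Coefficient Models Can Converge in Prediction While Visiting Every Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree boosted varying coefficient model grows one ensemble per coefficient and offers the fitted coefficients as an explanation. We ask whether boosting moves this explanation toward the truth, as gradient descent does. For least squares boosting on the population, with predictive covariates independent of the effect modifier, we give three answers. The coefficient error is monotone for every truth exactly when an explicit comparison matrix of the design dominates half the learning rate. When no two covariates are nearly proportional and the learning rate λ is small, the error within B rounds can be amplified by the sharp factor min(1+λB, κ)^{1/2}, where κ is the condition number. If such a design is exactly collinear, then for a generic continuous truth boosted stumps converge in prediction while their coefficients accumulate at every valid explanation with the minimum norm mean. The sample estimator can be made consistent for any of these explanations by changing only its stopping schedule.

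## 1 Introduction

This paper concerns the coefficients produced when gradient boosting is used to fit a varying coefficient model (VCM: Hastie and Tibshirani, 1993),
$$
\mathbb E[Y\mid X,Z]=X^T\beta(Z)=\sum_{j=0}^p\beta^j(Z)X^j .
$$
Here $X$ holds the *predictive covariates* and $Z$ is the *action covariate*, or effect modifier. In the *tree boosted VCM* of Zhou and Hooker (2019), each round fits a separate tree in $Z$ to each of the $p+1$ partial derivatives of the loss. They describe the procedure as local gradient descent, and they interpret the model by plotting its coefficients.

Ordinary gradient descent for least squares has two properties that support such a reading. Its iterates never move away from a solution, however ill conditioned the design. If there are many solutions, it converges from zero to the one of minimum norm. We ask whether tree boosted VCM keeps these properties. It keeps the first only for a class of designs that we determine, and it can lose the second completely. Both failures occur with infinite data and do not depend on how ties are broken.

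### 1.1 Guarantees for Tree Boosted VCM

Following Bühlmann (2002), Zhou and Hooker prove that predictions are consistent when boosting stops after $o(\log n)$ rounds. They deduce consistency of the coefficients by an argument that needs $X$, given $Z$, to have a density bounded below on a ball. This describes neither the route to the limit nor collinear designs.

Zakrisson and Lindholm (2024) study a cyclic variant. They observe that convergence of the training loss does not determine the coefficients, and that identifiability is lost when $Z$ is reused in $X$. Delong et al. (2026) characterize when transformed gradients reduce the training loss in multi-parameter boosting. Dombry and Duchamps (2022) study the population dynamics of a single boosted function. We know of no earlier result on the path of the individual coefficient functions.

### 1.2 Collinearity and Boosting

For fixed linear learners, collinearity makes the solution nonunique but typically leaves convergence intact. This holds for backfitting under concurvity (Buja et al., 1989), and joint ridge boosting converges to the minimum norm solution (Schulte and Rügamer, 2025). Caraker et al. (2026) study how feature rankings vary between training seeds under collinearity. The instability found here occurs within one deterministic run.

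Several ideas come from elsewhere. Our matrix condition is a quantitative form of walk-summability (Malioutov et al., 2006), and it resembles the positive cone condition of Efron et al. (2004). The main construction views boosting as subgradient descent (Freund et al., 2017) and makes it track a sweeping process (Moreau, 1977). It uses the piecewise linearity of polyhedral gradient flows (see Burger et al., 2016) and the category method for universal series (see Grosse-Erdmann, 1999). We prove the versions we need.

Section 2 defines the procedure and Section 3 states the results. Section 4 works out examples, including the reuse of $Z$ in $X$, and Section 5 gives two remedies. Proofs are in the appendix.

## 2 Tree Boosted VCM on the Population

### 2.1 Notations

Superscripts $0,\dots,p$ index components and the subscript $b$ indexes rounds. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$, and $\bar u=\int_0^1u$. For matrices, $\|\cdot\|$ is the operator norm. The Hölder norm is $\|\cdot\|_{C^\alpha}$, with $\alpha=0$ meaning the sup norm. Let
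$$
\Sigma(z)=\mathbb E[XX^T\mid Z=z],\qquad \|e\|_\Sigma^2=\int_0^1e(z)^T\Sigma(z)e(z)\,dz .
$$

### 2.2 Boosting Framework

We identify a tree partition with the projection $P$ that averages over its leaves. For a class $\mathcal T$ of partitions put $\|u\|_*=\max_{P\in\mathcal T}\|Pu\|$. Under $L^2$ loss the population procedure is as follows.

- **(B1)** Start from $\beta_0=0$.
- **(B2)** Compute the negative gradient $u_b=\Sigma(\beta-\beta_b)$.
- **(B3)** For each $j$ choose a best fitting tree, that is, $P_b^j\in\mathcal T$ with $\|P_b^ju_b^j\|=\|u_b^j\|_*=:\tau_b^j$.
- **(B4)** Set $\beta_{b+1}^j=\beta_b^j+\lambda P_b^ju_b^j$ for all $j$.

A *run* is any sequence $(\beta_b)$ obtained this way, with ties broken arbitrarily. The estimator $\hat\beta_b$ applies the same steps to $n$ independent observations, fitting tree $j$ to the responses $x_i^j(y_i-x_i^T\hat\beta_b(z_i))$.

By *stumps* we mean all trees with at most one split. For them (B3) is the CART rule, and the stump with its split at $t$ acts by
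$$
P_tu=\bar u+\langle u,h_t\rangle h_t,\qquad h_t=\frac{1_{[0,t]}-t}{w(t)},\qquad w(t)=\sqrt{t(1-t)} .
$$

### 2.3 Local Gradient Descent with Separate Trees

The following picture guides the proofs. A stump responds only to the extreme value of its weighted cumulative gradient. Suppose three covariates satisfy a linear relation, and the vector of cumulative gradients travels around a small triangle as $z$ crosses a short interval. The three stumps can then select three different corners. Their updates nearly cancel in the prediction, but they add up in the coefficients, far outside that interval. Arbitrarily many such loops fit into a uniformly small perturbation of $\beta$.

## 3 Coefficient Asymptotics

### 3.1 Convergence of Predictions

We work in the following setting, except that (E2) is dropped in Section 4.3.

- **(E1)** $Z$ is uniform on $[0,1]$, $X\in\{1\}\times[-1,1]^p$, and $Y=X^T\beta(Z)+\epsilon$. Here $\beta\in L^2$, and the noise is independent and centered with finite variance.
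- **(E2)** $X$ is independent of $Z$. The constant matrix $\Sigma$ has condition number $\kappa\in[1,\infty]$.

We also assume the following throughout.

- **(C1)** $0<\lambda\le(p+1)^{-1}$.
- **(C2)** $\mathcal T$ consists either of stumps, or of all partitions into at most $m\ge2$ intervals of length at least $\ell$, where $0<\ell<1/m$.

The first lemma collects standard facts. Part (b) follows Jones (1987).

**Lemma 3.1.** *(a) Every run satisfies*
$$
\|\beta-\beta_{b+1}\|_\Sigma^2\le\|\beta-\beta_b\|_\Sigma^2-\lambda|\tau_b|^2,\qquad \|\beta_B\|\le\sqrt{\lambda B}\,\|\beta\|_\Sigma .
$$
*For stumps the following also hold.*

*(b) $\|\beta-\beta_b\|_\Sigma\to0$.*

*(c) Fix $B$ and let $\beta^{(n)}\to\beta$ in $L^2$. Over the first $B$ rounds, the distance from any run for $\beta^{(n)}$ to the set of runs for $\beta$ tends to zero.*

*(d) Let $\beta$ be bounded, and require $N_n$ observations per leaf, where $N_n/\sqrt n\to\infty$ and $N_n/n\to0$. For fixed $B$, the distance from $(\hat\beta_b)_{b\le B}$ to the set of runs tends to zero in probability.*

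### 3.2 Monotonicity

Suppose $\Omega=\Sigma^{-1}$ exists. Its *comparison matrix* $\Omega^c$ has diagonal entries $\Omega_{jj}$ and off-diagonal entries $-|\Omega_{jk}|$.

**Theorem 3.1.** *The error $\|\beta_b-\beta\|$ is nonincreasing for every $\beta$ and every run if and only if*
$$
\Omega^c\succeq\tfrac\lambda2I .
$$
*If this fails, there is a smooth $\beta$ for which the first round strictly increases the error.*

For ordinary gradient descent the condition is $\Omega\succeq\frac\lambda2I$, which every small learning rate meets. With separate trees, a suitable learning rate exists only when $\Omega^c\succ0$, that is, when $\Omega$ is walk-summable. The proof of sufficiency applies to any action space and any class of trees.

### 3.3 Overshoot

To measure how far the error can grow, we separate the covariates pairwise.

- **(C3)** For some $\gamma\in(0,1)$, we have $\Sigma_{jj}\ge\gamma$ for all $j$, and $|\Sigma_{jk}|\le(1-\gamma)\sqrt{\Sigma_{jj}\Sigma_{kk}}$ for $j\ne k$.

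This allows exact or approximate relations among three or more covariates.

**Theorem 3.2.** *Assume (C3) and $\lambda\le\gamma^3/(16(p+1)^2)$. There is $c>0$, depending only on $p,\gamma,\mathcal T$, with the following property. If $0\le\alpha<1$ and $1\le\lambda B\le c\kappa$, then for some smooth $\beta$ with $\|\beta\|_{C^\alpha}\le1$, every run has*
$$
\|\beta_B\|\ge c\,(\lambda B)^{(1-\alpha)/2}.
$$
*Moreover, for every $B$, with constants depending only on $p,\gamma,\mathcal T$,*
$$
\sup_{\beta\ne0}\ \max_{b\le B}\frac{\|\beta_b-\beta\|}{\|\beta\|}\asymp\min(1+\lambda B,\kappa)^{1/2}.
$$

Thus in an identifiable model with true coefficients bounded by one, the coefficient error can reach order $\sqrt\kappa$, although the prediction error never increases.

### 3.4 Limit Points

Now let $\Sigma$ be singular, with kernel $\mathcal N$. The coefficient functions that reproduce the regression function differ from $\beta$ by a function with values in $\mathcal N$. The one of minimum norm is $\beta^\dagger=\Sigma^+\Sigma\beta$. Put
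$$
\mathcal E(\beta)=\{\beta^\dagger+\phi:\ \phi\in L^2([0,1];\mathcal N),\ \bar\phi=0\}.
$$
The constraint $\bar\phi=0$ arises because a tree preserves the mean of its response. The main theorem says that this is the only constraint.

**Theorem 3.3.** *Let $\Sigma$ be singular and satisfy (C3), and use stumps. There is $\lambda_0(\Sigma)>0$ such that, for each fixed $\lambda\le\lambda_0$, the following holds for all $\beta$ in a dense $G_\delta$ subset of $C([0,1];\mathbb R^{p+1})$. In every run the predictions converge to the regression function, and the set of $L^2$ limit points of $(\beta_b)$ is exactly $\mathcal E(\beta)$.*

**Corollary 3.3.1.** *Take such a $\beta$, with leaf sizes as in Lemma 3.1(d). For every $\tilde\beta\in\mathcal E(\beta)$ there is a deterministic schedule $B_n\to\infty$, with $B_n=o(\log n)$, such that $\|\hat\beta_{B_n}-\tilde\beta\|\to0$ in probability.*

Consider a coefficient whose covariate takes part in a linear relation. Up to an additive constant, its plot can be made to converge to any curve in $L^2$. With $N_n=n^{4/5}$, all these estimators obey the learning rate, leaf size and stopping conditions of Zhou and Hooker.

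## 4 Examples

### 4.1 Three Correlated Covariates

Let $X^1,X^2,X^3$ be centered, with equal variances and common correlation $\varrho\in(-1/2,1)$. Their block of $\Omega$ is proportional to $I-\frac{\varrho}{1+2\varrho}\mathbf 1\mathbf 1^T$, so $\Omega^c\succ0$ exactly when $\varrho>-1/3$. At correlation $0.99$, small steps never increase the coefficient error. At correlation $-0.4$, no learning rate guarantees this.

### 4.2 Dummy Coding

Let $X=(1,A,1-A)$ for a fair coin $A$. Theorem 3.3 applies, so the fitted effect of $A$ generically takes every shape as boosting continues. For this design the conclusions of Theorem 3.2 hold for every fixed $\lambda<1/3$, with constants that may depend on $\lambda$ (Appendix A.3). This is the whole range (C1) except its endpoint.

### 4.3 Reusing the Action Covariate

A locally linear model is collinear given $Z$, even though its design matrix has full rank. Its coefficients can grow equally fast.

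**Theorem 4.1.** *Let $X=(1,2Z-1)$ and use stumps. There are absolute constants $c,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, $\lambda B\ge1$ and $0\le\alpha<1$, then for some smooth $\beta$ with $\|\beta\|_{C^\alpha}\le1$, every run has $\|\beta_B\|\ge c(\lambda B)^{(1-\alpha)/2}$. The order is sharp for $\alpha=0$.*

## 5 Sharing and Rotation

Under (E2) there are two simple remedies. The first is to use one partition $P$ for all coefficients in a round, as the vector-valued trees of Wang and Hastie (2014) do. With the leaf values of (B4), the error is then multiplied by $I-\lambda\Sigma P$, which has norm at most one however $P$ is chosen. Also $\beta_b(z)$ stays in the range of $\Sigma$, so $\beta_b\to\beta^\dagger$ whenever the predictions converge. The behavior in Section 3 is therefore caused by the separate partitions.

The second remedy keeps separate trees but first rotates $X$ to the eigenvectors of $\Sigma$. Rotation preserves the coefficient error. Null directions become zero covariates and are never updated. On the remaining covariates $\Omega^c=\Omega$, and the sufficiency proof of Theorem 3.1 applies.

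## 6 Conclusion

We have determined when tree boosted VCM moves its coefficients toward the truth, how far it can move them away, and which limit points it generically has under exact collinearity. Accurate predictions alone do not justify reading the fitted coefficients.

The negative results are worst case or generic in the sense of Baire, and they do not measure the effect on typical data. For deeper trees we treat best fitting partitions, which CART only approximates. Theorem 3.3 is proved for stumps and small learning rates. Its extension to deeper trees remains open, as does convergence of the coefficients for a fixed Lipschitz truth.

## A Proofs

### A.1 Proof of Lemma 3.1

(a) Expanding the square, the loss changes by at most $-2\lambda|\tau_b|^2+\lambda^2(p+1)|\tau_b|^2$, because $\|\Sigma(z)\|\le p+1$. Hence $\lambda\sum_b|\tau_b|^2\le\|\beta\|_\Sigma^2$. Now apply Cauchy–Schwarz to $\|\beta_B\|\le\lambda\sum_{b<B}|\tau_b|$. This part does not use (E2).

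(b) Write $\|\beta-\beta_B\|_\Sigma^2=\langle u_B,\beta\rangle-\langle u_B,\beta_B\rangle$. The first term tends to zero, since $u_B$ is bounded, $\tau_B\to0$, and stumps span a dense subspace. The second has modulus at most $\lambda|\tau_B|\sum_{b<B}|\tau_b|\le C\sqrt B|\tau_B|$. This has lower limit zero because $\sum|\tau_b|^2<\infty$. The loss is monotone, so it tends to zero.

(c) As $t$ tends to $0$ or $1$, $h_t$ tends weakly to zero. So $(t,u)\mapsto P_tu$ extends continuously to $[0,1]\times L^2$. Along a subsequence all of the first $B(p+1)$ splits converge. By induction on $b$ the iterates converge and the limiting splits are optimal, so the limit is a run.

(d) By Donsker's theorem for intervals, the empirical means of $1$, $X^jX^k$ and $X^jY$, multiplied by $1\{Z\in A\}$, are within $O_p(n^{-1/2})$ of their expectations, uniformly over intervals $A$. Inductively, $\hat\beta_b$ has boundedly many jumps and sup norm $O_p(1)$. Hence, uniformly over admissible splits $t$, the fitted stump differs in sup norm from $P_t(\Sigma(\beta-\hat\beta_b))^j$ by $O_p(\sqrt n/N_n)$. The empirical and population splitting criteria then differ by $o_p(1)$. Admissible splits become dense in $[0,1]$. Pass to subsequences along which these errors vanish almost surely, and argue as in (c). ∎

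### A.2 Proof of Theorem 3.1

We first construct functions on which every tree acts through a single split.

**Lemma A.1.** *There is a smooth $\chi\ge0$, compactly supported in $(0,1)$, with the following properties.*

*(i) Each $P\in\mathcal T$ has at most one split in the support of $\chi$. If it has none, then $P(\chi\psi)'=0$ for all smooth $\psi$. If it has one at $t$, then $P(\chi\psi)'=W\psi(t)g$, where $W\in[0,1]$ and the unit vector $g$ in the range of $P$ do not depend on $\psi$.*

*(ii) For each $\eta>0$ there are an interval $J$ and, for each $t\in J$, a partition with a split at $t$ and $W\ge1-\eta$. For the corresponding vectors $g_t$, the total variation of $t\mapsto\langle u,g_t\rangle$ on $J$ is at most $C_\eta\|u\|$.*

*Proof.* Take a bump around $1/2$, with support shorter than $\ell$ if there is a leaf constraint, and scale it so that $\|\chi'\|_*=1$. If $A,A'$ are the leaves to the left and right of the split $t$, then
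$$
P(\chi\psi)'=\chi(t)\psi(t)\big(1_A/|A|-1_{A'}/|A'|\big).
$$
This gives (i), with $W=\|P\chi'\|$.

For (ii), start from a partition with $W=1$. Since $m\ell<1$, a small move toward the equally spaced partition makes every leaf strictly longer than $\ell$. Now let the split $t$ alone vary in a small interval $J$. Then $\langle u,g_t\rangle$ is a combination of $\int_Au$ and $\int_{A'}u$ with smooth coefficients, which bounds its variation. ∎

*Proof of the theorem.* Let $e_b=\beta-\beta_b=\Omega u_b$. Omitting $b$ on the right,
$$
\|e_{b+1}\|^2-\|e_b\|^2=-2\lambda\sum_{j,k}\Omega_{jk}\langle u^k,P^ju^j\rangle+\lambda^2|\tau|^2. \tag{1}
$$
Tree $k$ is optimal for $u^k$, so $|\langle u^k,P^ju^j\rangle|\le\|P^ju^k\|\tau^j\le\tau^k\tau^j$. Also $\langle u^j,P^ju^j\rangle=(\tau^j)^2$. Thus (1) is at most $-2\lambda\,\tau^T(\Omega^c-\frac\lambda2I)\tau$, which proves sufficiency.

Suppose instead that $a^T(\Omega^c-\frac\lambda2I)a<0$ for some $a$. The off-diagonal entries are nonpositive, so after taking absolute values and perturbing we may assume that all $a^j>0$. Choose disjoint closed intervals $J_0,\dots,J_p\subset J$. Choose smooth functions $\psi^k$ with values in $[-(1-2\eta),1]$ such that

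- $\psi^k$ attains the value $1$ in $J_k$ and is at most $1-2\eta$ outside $J_k$;
- $\psi^k=-(1-2\eta)\operatorname{sign}\Omega_{jk}$ on $J_j$ for $j\ne k$.

Set $u^k=a^k(\chi\psi^k)'$ and $\beta=\Omega u$. By Lemma A.1, any optimal tree for $u^j$ splits at some $t\in J_j$ with $W\ge1-\eta$ and $\psi^j(t)\ge1-\eta$. For that tree,
$$
\langle u^k,P^ju^j\rangle=a^ja^kW^2\psi^j(t)\psi^k(t).
$$
As $\eta\to0$, expression (1) at $b=0$ therefore tends to $-2\lambda\,a^T(\Omega^c-\frac\lambda2I)a>0$. ∎

### A.3 Proof of Theorem 3.2

The next inequality does not use (E2).

**Lemma A.2.** *Let $\sup_z\|\Sigma(z)\|\le\Lambda\le1/\lambda$, and suppose $\|(\Sigma\beta)^j-\phi^j\|_*\le\omega^j$ for all $j$. Put $G_b=(1-\lambda\Lambda/2)|\tau_b|^2-\omega\cdot\tau_b$. Then*
$$
\lambda\sum_{b<B}G_b\le\langle\phi,\beta_B\rangle,\qquad \|\beta_B\|_\Sigma^2\le\lambda B|\tau_0|^2, \tag{2}
$$
$$
G_b\ge(1-\lambda\Lambda)|\tau_b-\omega|^2-\lambda\Lambda|\omega|^2+\omega\cdot(\tau_b-\omega). \tag{3}
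$$

*Proof.* Since $\Sigma\beta_b=\phi+(\Sigma\beta-\phi)-u_b$,
$$
\|\beta_{b+1}\|_\Sigma^2-\|\beta_b\|_\Sigma^2\le2\langle\phi,\beta_{b+1}-\beta_b\rangle+2\lambda\,\omega\cdot\tau_b-2\lambda|\tau_b|^2+\lambda^2\Lambda|\tau_b|^2 .
$$
Summing gives $\|\beta_B\|^2_\Sigma+2\lambda\sum_{b<B}G_b\le2\langle\phi,\beta_B\rangle$, and the first claim follows. For the second, apply the same inequality with $\phi=0$ and $\omega=\tau_0$, in which case $G_b\ge-|\tau_0|^2/2$. For (3), use $|\tau_b|^2/2\le|\tau_b-\omega|^2+|\omega|^2$. ∎

*The truth.* Let $\nu$ be a unit eigenvector for the smallest eigenvalue of $\Sigma$, which is at most $(p+1)/\kappa$. Let $\sigma^j=\pm1$ be the sign of $\nu^j$, and let $s_j=\sqrt{\Sigma_{jj}}$. Take a smooth 1-periodic curve $\psi$ that stays in the simplex with vertices $\sigma^k\mathbf e_k/s_k$ and visits each vertex. Its derivatives can be bounded in terms of $p$ and $\gamma$.

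Put $y=\Sigma\psi$. By (C3), $\sigma^jy^j$ has maximum $s_j$ and minimum at least $-(1-\gamma)s_j$. Writing the range of $y^j$ as $[\mu^j-\omega^j,\mu^j+\omega^j]\subset[-1,1]$, we get
$$
\nu\cdot\mu\ge\sum_j|\nu^j|\gamma s_j/2\ge\Delta:=\gamma^{3/2}/2 .
$$
Define $\beta(z)=\frac{d}{dz}[\chi(z)\psi(Nz)]$ and $\phi=\mu\chi'$. By Lemma A.1(i), Lemma A.2 applies with $\Lambda=p+1$, and $|\tau_0|^2\le p+1$.

*The gradients stay large.* Fix a small $\eta$ depending on $p$ and $\gamma$. For $b<B$ and $t\in J$ put $x(t)=\langle\Sigma\beta_b,g_t\rangle\in\mathbb R^{p+1}$. By (2) and Lemma A.1(ii), the total variation of $x$ is at most $C_\eta\sqrt{\lambda B}$. Also
$$
|\nu\cdot x(t)|\le(\nu^T\Sigma\nu)^{1/2}\|\beta_b\|_\Sigma\le(p+1)\sqrt{\lambda B/\kappa}\le\eta
$$
when the constant $c$ in the theorem is small.

Take $N=\lceil C'\sqrt{\lambda B}\rceil$ with $C'$ large. Then $J$ contains at least $N|J|/2$ disjoint periods of $\psi(N\cdot)$, and on one of them $x(t)$ stays within $\eta$ of one of its values $x$. On this period $\langle u_b,g_t\rangle=Wy(Nt)-x(t)$, and $y^j$ reaches both ends of its range. Hence
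$$
\tau_b^j\ge\omega^j+|\mu^j-x^j|-2\eta . \tag{4}
$$
Since $|\mu-x|\ge\nu\cdot(\mu-x)\ge\Delta-\eta$, it follows that
$$
|\tau_b-\omega|\ge\Delta-C_p\eta,\qquad \omega\cdot(\tau_b-\omega)\ge-C_p\eta .
$$
The bound on $\lambda$ gives $\lambda\Lambda\le1/4$ and $\lambda\Lambda|\omega|^2\le\Delta^2/4$. So (3) yields $G_b\ge\Delta^2/4$ for small $\eta$.

*Conclusion.* By (2), $\|\beta_B\|\ge c\lambda B$. On the other hand $\|\beta\|_{C^\alpha}\le CN^{1+\alpha}\le C(\lambda B)^{(1+\alpha)/2}$. Runs scale with $\beta$, so normalizing proves the first claim.

For the lower bound in the second claim, use $b=0$ if $\min(\lambda B,c\kappa)$ is bounded. Otherwise apply the first claim, with $\alpha=0$, at the last round $b$ with $\lambda b\le\min(\lambda B,c\kappa)$. For the upper bound, Lemma 3.1(a) bounds the ratio both by $\sqrt\kappa$ and by $1+\sqrt{(p+1)\lambda B}$. ∎

*The design of Section 4.2.* Here we can take $\Lambda=\|\Sigma\|=3/2$, and $\mathcal N$ is spanned by $\sigma=(-1,1,1)$. Let $y$ move instead in the triangle whose $k$th vertex has coordinates $\sigma^j(1\{j=k\}-1/3)$. This triangle lies in the range of $\Sigma$, so we can take $\psi=\Sigma^+y$. Now $\omega^j=1/2$, $\sigma\cdot\mu=1/2$ and $\sigma\cdot x=0$. By (4), $S=\sum_j\tau_b^j\ge2-6\eta$. Also
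$$
G_b\ge(1-3\lambda/4)S^2/3-S/2 .
$$
For small $\eta$ the right side is increasing on this range of $S$, and it equals $1/3-\lambda$ at $S=2$. So $G_b$ is bounded below by a positive constant, and we conclude as before.

### A.4 Proof of Theorem 3.3

We show that a uniformly small change of $\beta$ can shift the limit of its run in any admissible null direction, and then apply Baire's theorem. Throughout, $\lambda\le1/(2(p+1))$.

The means obey $\bar\beta_{b+1}=\bar\beta_b+\lambda\Sigma(\bar\beta-\bar\beta_b)$. They stay orthogonal to $\mathcal N$ and do not influence the splits. With Lemma 3.1(b), this shows that every limit point lies in $\mathcal E(\beta)$. It also shows that adding a constant to $\beta$ leaves the $\mathcal N$-component of $\beta_b$ unchanged. We therefore take $\beta$ centered until the category argument.

Factor $\Sigma=V^TV$, where $V$ has full row rank $d$ and columns $v_0,\dots,v_p$. Put $r_b=V(\beta-\beta_b)$, so that $u_b^j=v_j\cdot r_b$. If tree $j$ splits at $t(b,j)$, put $\mu_b^j=\langle u_b^j,h_{t(b,j)}\rangle=\pm\tau_b^j$. Then
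$$
r_{b+1}=r_b-\lambda\xi_b,\qquad \xi_b=\sum_j\mu_b^jv_jh_{t(b,j)} .
$$
We call $\lambda\tau_b^j$ the *length* of update $(b,j)$.

#### Step functions

Let $\beta$ be a step function with jumps in a finite set $S\subset(0,1)$ of *knots*. The knots divide $[0,1]$ into cells.

**(F1)** *All nonzero updates split at knots.* For a centered step function $u$ with primitive $R(t)=\int_0^tu$, we have $\langle u,h_t\rangle=R(t)/w(t)$. On each cell $R$ is affine and $w$ is strictly concave. So a nonzero maximum of $|R|/w$ is attained only at knots. By induction, $r_b$ keeps its jumps in $S$.

**(F2)** *Each run converges to a limit $\beta_\infty$.* We have $\|u\|^2=\sum(R(s')-R(s))^2/(s'-s)$, summed over the cells $(s,s')$. Hence $\|r_b\|\le H|\tau_b|$, where
$$
H^2=C_\Sigma\sum\frac{(w(s)+w(s'))^2}{s'-s}.
$$
Lemma 3.1(a) then gives
$$
\|r_{b+1}\|^2\le(1-\lambda/H^2)\|r_b\|^2,\qquad \lambda|\tau_b|\le2H(\|r_b\|-\|r_{b+1}\|).
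$$
So the total length from round $b$ onward is at most $CH\|r_b\|$.

**(F3)** *Almost every $\beta$ with knots in $S$ has only one run.* For any fixed finite sequence of splits, the map $r_0\mapsto r_b$ is linear. It is invertible because $\lambda\|\Sigma\|<1$. A tie between two knots thus confines $r_0$ to one of countably many hyperplanes.

We call a step function with only one run *regular*.

#### Templates

A template is an idealized run on a cluster of very close knots. To define it, choose thresholds $\pi_j$ near $|v_j|$ and put
$$
\Pi=\{y\in\mathbb R^d:|v_j\cdot y|\le\pi_j\text{ for all }j\},\qquad z_j=\pi_jv_j/|v_j|^2 .
$$
By (C3) no two $v_j$ are parallel. So $z_j\in\Pi$, and constraint $j$ is the only one active at $z_j$.

A *circuit* is a nonzero vector of $\mathcal N$ with minimal support. Up to scaling there are finitely many circuits, and they span $\mathcal N$. We choose $\pi$ so that $\sum_j\pm c^j\pi_j\ne0$ for every circuit $c$ and all signs. Then the $v_j$ active at any point $y\in\Pi$ are linearly independent. Otherwise some circuit would be supported on the active indices, giving $0=\sum c^jv_j\cdot y=\sum\pm c^j\pi_j$.

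A *template* consists of the following data:

- a path of $K$ sites with edge weights $q_k\ge0$ and graph Laplacian $L$;
- levels $\theta_0>\dots>\theta_n=0$;
- a continuous map $y:[0,\theta_0]\to(\mathbb R^d)^K$, affine on each *piece* $[\theta_i,\theta_{i-1}]$;
- real numbers $a^i_{jk}$ and $M_i>0$.

On piece $i$ we require, for all $j$ and $k$,

- **(T1)** $y_k(\theta)\in\theta\Pi$ and $a^i_{jk}\,v_j\cdot y_k(\theta)=|a^i_{jk}|\theta\pi_j$;
- **(T2)** $(Ly'(\theta))_k=\sum_ja^i_{jk}v_j$;
- **(T3)** $\sum_k|a^i_{jk}|=M_i\pi_j$.

The *drift* of the template is the vector $D$ with
$$
D^j=\sum_i(\theta_{i-1}-\theta_i)\sum_ka^i_{jk}.
$$
Summing (T2) over $k$ shows that $D\in\mathcal N$.

**Lemma A.3.** *The drifts of templates span $\mathcal N$.*

*Proof.* Fix a circuit $c$. Take one site for each index $j$ in its support, placed at $\operatorname{sign}(c^j)z_j$, and give the path unit weights. Consider configurations modulo a common translation, with inner product $y\cdot L\tilde y$. Define the polyhedral norm
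$$
\Phi(y)=\min\{\theta:\text{some translate of }y\text{ has all its sites in }\theta\Pi\}.
$$
The sum $\sum_jc^jv_j\cdot(\text{site }j)$ is translation invariant, and initially it equals $\sum_j|c^j|\pi_j$. Hence the initial configuration has $\Phi=1$.

We follow steepest descent for $\Phi$. Let $g$ be the element of least norm in $\partial\Phi(y)$, with norms and subgradients taken in this inner product. Since $\Phi$ is polyhedral, for small $s>0$ we have
$$
\Phi(y-sg)=\Phi(y)-s\,g\cdot Lg=g\cdot L(y-sg).
$$
So $g$ remains a subgradient. If $g\ne0$, move to the last $s$ for which it does, which is finite because $\Phi\ge0$. At that point $g$ is not the least subgradient, since otherwise we could continue. The least norm has therefore strictly decreased. There are finitely many subdifferentials, so we reach $y=0$ after finitely many segments.

Parametrize this path by $\theta=\Phi(y)$. At each breakpoint choose a representative with sites in $\theta\Pi$, keeping the initial configuration at $\theta_0=1$, and interpolate linearly. On a piece, $y'$ is a positive multiple of $g$, and $y(\theta)/\theta$ maximizes $\tilde y\mapsto Lg\cdot\tilde y$ over $\Pi^K$. So $(Ly')_k$ is an outer normal of $\Pi$ at $y_k(\theta)/\theta$. Expand it in the constraints active at the midpoint of the piece. Their slacks are affine and nonnegative, so they are active on the whole piece. This gives (T1) and (T2).

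On the first piece each site uses only its own index, because no other is active at $\theta=1$. Thus $(\sum_ka^1_{jk})_j$ is a nonzero vector of $\mathcal N$ supported within the support of $c$. It is therefore a nonzero multiple of $c$.

To obtain (T3), append for each $i$ and $j$ two sites at $\pm\min(\theta,\theta_{i-1})z_j$. Join them by an edge of weight $q_{ij}>0$, and attach the pair to the path with weight zero. On pieces $i,\dots,n$ the pair has multipliers $\pm2q_{ij}\pi_j/|v_j|^2$ for index $j$, and its other multipliers are zero. This preserves (T1), (T2) and the drift. Condition (T3) now reads
$$
\frac{4\pi_j}{|v_j|^2}\sum_{i'\le i}q_{i'j}=M_i\pi_j-\sum_{k\text{ original}}|a^i_{jk}| .
$$
It has a positive solution if $M_1,M_2,\dots$ are taken successively large enough.

Finally, the restriction of this template to $[0,\theta_1]$ is again a template, or is empty with drift zero. The two drifts differ by a nonzero multiple of $c$. ∎

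#### Inserting a template

**Lemma A.4.** *Fix a template with drift $D$, and let $\nu>0$. There are $C$ and $\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, let $\beta$ be regular with knots in $S$, let $t\in(0,1)\setminus S$, and let $\varepsilon>0$. Then there are a regular $\beta'$ and $c\in\mathcal N$ such that*

- *$|\beta'-\beta|\le C/w(t)$ everywhere, and $|\beta'-\beta|\le\varepsilon$ outside $[t,t+\varepsilon]$;*
- *$\|\beta'_\infty-\beta_\infty-ch_t\|\le\varepsilon$ and $|c-D|\le\nu$.*

*Proof.* For small $\delta>0$ introduce the *new knots*
$$
t_1=t,\qquad t_{k+1}=t_k+\delta w(t)^2/(q_k+\lambda).
$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with everything else fixed.

For $y\in(\mathbb R^d)^K$, let $\Gamma y$ be the function in the span of the $h_{t_k}$ with $\langle\Gamma y,h_{t_k}\rangle=\delta y_k$. Its primitive interpolates the values $\delta w(t_k)y_k$ linearly. So $\Gamma y=(q_k+\lambda)(y_{k+1}-y_k)/w(t)+O(\delta)$ on $(t_k,t_{k+1})$, and $\Gamma y=O(\delta)$ outside $[t_1,t_K]$. Since $h_s$ drops by $1/w(s)$ at $s$,
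$$
\Gamma y=\sum_k(L_\delta y)_kh_{t_k},
$$
where $L_\delta$ tends to the Laplacian with weights $q_k+\lambda$. In particular $\|L_\delta-L\|\le5\lambda$ for small $\delta$.

Put $g=\Gamma y(\theta_0)$. Let $\beta'$ be $\beta+V^+g$, perturbed by at most $\delta$ in sup norm, with the same knots, so as to be regular (F3). This proves the first assertion. From now on $r_b$ and $\tau_b$ belong to the run for $\beta'$.

*Step 1: the old function is fitted first.* In this step constants may depend on everything except $\delta$. Let $P$ project onto the span of $h_s$, $s\in S\cup\{t\}$. This space is fixed and finite dimensional, so $\|Pr_b\|\le C|\tau_b|$. By the argument of (F1), $\|Pg\|=O(\delta)$. Also $\|g\|=O(\sqrt\delta)$ and $\|h_{t_k}-h_t\|=O(\sqrt\delta)$.

Let $E_b\le Cb$ be the total length spent at new knots before round $b$. Then
$$
\|(I-P)(r_b-g)\|\le C(\delta+\sqrt\delta E_b). \tag{5}
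$$
Lemma 3.1(a) now gives, for some $c_1\in(0,1)$,
$$
\|r_{b+1}\|^2\le\|r_b\|^2-c_1\|Pr_b\|^2\le(1-c_1)\|r_b\|^2+C\delta(1+b)^2 .
$$
Hence $\|r_b\|\le C(e^{-c_1b/2}+\sqrt\delta(1+b))$.

With $B=\lceil\log^2\delta\rceil$ we have $\|r_B\|^2=O(\delta B^2)$. By Lemma 3.1(a), some $b_1\in[B,B^3]$ has $|\tau_{b_1}|^2=O(\delta/B)=o(\delta)$.

For fixed $b_0$, the length spent between $b_0$ and $b_1$ is at most $Ce^{-c_1b_0/2}+o(1)$. By Lemma 3.1(c), the first $b_0$ rounds converge to those of the unique run for $\beta$. That run never splits at $t$, so $E_{b_0}\to0$. Since $b_0$ is arbitrary, $E_{b_1}\to0$. Together with (5) this gives
$$
\beta'_{b_1}\to\beta_\infty,\qquad \|r_{b_1}-g\|=o(\sqrt\delta). \tag{6}
$$

We now renumber the rounds so that $b_1=0$, and assign to round $b$ the time $s_b=\lambda\delta b$. **In the remaining steps $C$ and $c_2$ depend only on $\Sigma$ and the template.** The inequalities hold for all sufficiently small $\delta$.

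We have $\|r_0\|^2\le C\delta$, and in (F2) we have $H^2\le C/\delta$. So $\lambda\sum_b|\tau_b|^2\le C\delta$. By (F2) and Cauchy–Schwarz,
$$
\begin{aligned}
\text{length after time }T&\le Ce^{-c_2T},\\
\text{length in a time interval of duration }T&\le C\sqrt T+o(1).
\end{aligned} \tag{7}
$$

*Step 2: the old knots receive length $o(1)$.* Let $Q$ project onto the orthogonal complement of the $h_{t_k}$. For $s\le s'$,
$$
\langle h_s,h_{s'}\rangle=\sqrt{\frac{s(1-s')}{s'(1-s)}},
$$
which is multiplicative along increasing points. So for an old knot $s$ we have $Qh_s=h_s-\varrho_sh_{t_*}$. Here $t_*$ is the nearer of $t_1$ and $t_K$, and $\varrho_s=\langle h_s,h_{t_*}\rangle$ stays bounded away from one as $\delta\to0$.

If tree $j$ splits at $s$, optimality gives $\mu_b^j\langle u_b^j,Qh_s\rangle\ge(1-\varrho_s)(\tau_b^j)^2$. Also $\|Qh_s\|^2\le2(1-\varrho_s)$. Expanding the square and using $\lambda\|\Sigma\|\le1/2$,
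$$
\|Qr_{b+1}\|^2\le\|Qr_b\|^2-\lambda\sum_{j:\,t(b,j)\in S}(1-\varrho_{t(b,j)})(\tau_b^j)^2 .
$$
Since $Qg=0$, (6) gives $\|Qr_0\|^2=o(\delta)$. By Cauchy–Schwarz the old knots receive length $o(1)$ before any fixed time, and (7) controls the rest.

Consequently $\beta'_\infty-\beta_\infty=ch_t+o(1)$ in $L^2$, where $c^j$ is the sum of $\lambda\mu_b^j$ over the updates of tree $j$ at new knots. Since $V(\beta'_\infty-\beta_\infty)=V(\beta'-\beta)\to0$, the vector $c$ is within $o(1)$ of $\mathcal N$. It remains to compare $c$ with $D$.

*Step 3: the run follows the template.* Let $\theta(s)$ start at $\theta_0$ and solve $\dot\theta=-\theta/M_i$ on piece $i$. It decays exponentially. With $i$ the current piece, define
$$
\tilde r_b=\Gamma y(\theta(s_b)),\qquad \tilde\tau_b^j=\delta\theta(s_b)\pi_j,\qquad \tilde\xi_b=\frac{\delta\theta(s_b)}{M_i}\sum_{j,k}a^i_{jk}v_jh_{t_k}.
$$
Define $\zeta_b$ by
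$$
\tilde r_{b+1}=\tilde r_b-\lambda\tilde\xi_b+\sum_k\zeta_{b,k}h_{t_k}.
$$
By (T2) and $\|L_\delta-L\|\le5\lambda$, we have $|\zeta_b|\le C\lambda^2\delta\theta(s_b)$, except in the at most $n$ rounds that cross a breakpoint. In those rounds $|\zeta_b|\le C\lambda\delta$. Therefore
$$
\sum_b|\zeta_b|^2\le C\lambda^3\delta,\qquad \sum_b\big(|\tau_b|^2+|\tilde\tau_b|^2\big)\le C\delta/\lambda. \tag{8}
$$

By (T1) and the argument of (F1), the slack
$$
\sigma_b^j=\tilde\tau_b^j-|\langle v_j\cdot\tilde r_b,h_{t(b,j)}\rangle|
$$
is nonnegative. The definitions, (T1) and (T3) give
$$
\langle r_b,\xi_b\rangle=|\tau_b|^2,\quad \langle\tilde r_b,\tilde\xi_b\rangle=|\tilde\tau_b|^2,\quad \langle r_b,\tilde\xi_b\rangle\le\tau_b\cdot\tilde\tau_b,\quad \langle\tilde r_b,\xi_b\rangle\le\tau_b\cdot(\tilde\tau_b-\sigma_b).
$$
So $e_b=r_b-\tilde r_b$ satisfies $\langle e_b,\xi_b-\tilde\xi_b\rangle\ge\tau_b\cdot\sigma_b$. Also $|\langle e_b,h_{t_k}\rangle|\le C(|\tau_b|+|\tilde\tau_b|)$. Hence
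$$
\|e_{b+1}\|^2\le\|e_b\|^2-2\lambda\tau_b\cdot\sigma_b+C(|\tau_b|+|\tilde\tau_b|)|\zeta_b|+C\lambda^2(|\tau_b|^2+|\tilde\tau_b|^2)+C|\zeta_b|^2 .
$$
Summing and using (6) and (8),
$$
\sup_b\|e_b\|^2+\lambda\sum_b\tau_b\cdot\sigma_b\le C\lambda\delta. \tag{9}
$$

*Step 4: the coefficients follow the template.* Fix $\eta>0$. Choose a compact time interval $I_i$ in the interior of the time spent on each piece $i$, and let $\Delta_i$ be the decrease of $\theta$ over $I_i$. By (7) these intervals can be chosen, independently of $\lambda$, so that the length spent outside them is at most $\eta$ and $\sum_i(\theta_{i-1}-\theta_i-\Delta_i)\le\eta$.

Call $(j,k)$ *active* on piece $i$ if $|v_j\cdot y_k(\theta)|=\theta\pi_j$ throughout that piece. An update of tree $j$ at $t_k$ with $(j,k)$ inactive has slack at least $\delta/C_\eta$ during $I_i$. By (9), such updates have total length at most $C_\eta\lambda$.

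Let $A^i_{jk}$ be the sum of $\lambda\mu_b^j$ over the rounds in $I_i$ in which tree $j$ splits at $t_k$. Expand functions in the basis $h_s$, with $s$ ranging over all knots, and consider the coefficient of $h_{t_k}$.

- In $r_b$ it decreases over $I_i$ by $\sum_jA^i_{jk}v_j$.
- In $\tilde r_b$ it decreases by $\Delta_i\sum_ja^i_{jk}v_j$, up to an error $C\lambda$.
- In $e_b$ its modulus is $w(t_k)$ times the size of the jump at $t_k$. Both adjacent cells have length at least $\delta w(t)^2/C$, so by (9) it is at most $C\|e_b\|/\sqrt\delta\le C\sqrt\lambda$.

It follows that
$$
\Big|\sum_{j:\,(j,k)\text{ active}}(A^i_{jk}-\Delta_ia^i_{jk})v_j\Big|\le C_\eta\sqrt\lambda .
$$
The active $v_j$ are linearly independent, so $|A^i_{jk}-\Delta_ia^i_{jk}|\le C_\eta\sqrt\lambda$ for all $i,j,k$. Summing gives $|c-D|\le C\eta+C_\eta\sqrt\lambda$.

Choose $\eta$, and then $\lambda_0$, to make this at most $\nu/2$. Neither choice depends on $\beta$, $t$ or $\varepsilon$. Finally take $\delta$ small and replace $c$ by its projection onto $\mathcal N$. ∎

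#### Steering and category

By Lemma A.3, choose finitely many templates whose drifts $D_i$ span $\mathcal N$. Choose $\nu>0$ with $\max_i|c\cdot D_i|\ge2\nu|c|$ for all $c\in\mathcal N$. Let $\lambda_0(\Sigma)$ be the smallest of the corresponding constants from Lemma A.4, and fix $\lambda\le\lambda_0(\Sigma)$.

**Lemma A.5.** *Let $\beta$ be regular, $c\in\mathcal N$, $t\in(0,1)$ and $\varepsilon>0$. There is a regular $\beta'$ with $\sup|\beta'-\beta|\le\varepsilon$ and $\|\beta'_\infty-\beta_\infty-ch_t\|\le\varepsilon$.*

*Proof.* Runs scale with the truth, so Lemma A.4 also lets us insert any template multiplied by $\pm a$, for $a>0$. Let $c_*$ be the part of $c$ still to be produced. A suitable template and sign produce a shift $c'\in\mathcal N$ with $c_*\cdot c'\ge\nu a|c_*|$ and $|c'|\le Ca$. So
$$
|c_*-c'|^2\le|c_*|^2-C^2a^2\qquad\text{whenever }|c_*|\ge C^2a/\nu .
$$
After at most $1+|c|^2/(Ca)^2$ insertions we therefore have $|c_*|<C^2a/\nu$.

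First take $a$ so small that $C^2a/\nu$ and $2Ca/w(t)$ are below $\varepsilon/2$. The number of insertions is then bounded in advance. Make them in disjoint intervals, starting at points $t'$ that are not yet knots and satisfy $w(t')\ge w(t)/2$. Take the $t'$ so close to $t$, and the tolerances in Lemma A.4 so small, that the remaining errors, including those from replacing $h_{t'}$ by $h_t$, total less than $\varepsilon/2$. ∎

*Proof of the theorem.* For a centered $\phi\in L^2([0,1];\mathcal N)$ and an integer $k\ge1$, let $U(\phi,k)$ be the set of $\beta\in L^2$ for which there is $b\ge k$ such that every run satisfies
$$
\|\beta_b-\beta^\dagger-\phi\|<1/k .
$$
This set is open in $L^2$. Indeed, if truths tending to $\beta$ had runs violating the inequality at round $b$, the proof of Lemma 3.1(c) would produce such a run for $\beta$.

We show that its continuous members are dense in the sup norm. Given a continuous $\beta$, approximate it uniformly by a regular step function $\beta^\circ$, using (F3). The $\mathcal N$-component of $\beta^\circ_\infty$ is centered. Its difference from $\phi$ can therefore be approximated in $L^2$ by a finite sum $\sum_ic_ih_{t_i}$ with $c_i\in\mathcal N$. Applying Lemma A.5 to each term gives a regular $\beta'\in U(\phi,k)$ as close to $\beta$ in sup norm as we wish.

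Now add to $\beta$ a mollification of $\beta'-\beta$. The result is continuous and no farther from $\beta$ in sup norm. It can be made arbitrarily close to $\beta'$ in $L^2$, so it lies in $U(\phi,k)$.

Intersect these open dense subsets of $C([0,1];\mathbb R^{p+1})$ over all $k$ and over a countable dense set of $\phi$. By Baire's theorem the intersection is a dense $G_\delta$. For each of its members, every run accumulates at every point of $\mathcal E(\beta)$. ∎

### A.5 Proof of Corollary 3.3.1

The sets $U(\phi,k)$ provide rounds $b_k\to\infty$ at which all runs are within $1/k$ of $\tilde\beta$. By Lemma 3.1(d), for each $k$ and all large $n$,
$$
\mathbb P\big(\|\hat\beta_{b_k}-\tilde\beta\|>2/k\big)\le1/k .
$$
Take $B_n=b_{k(n)}$, where $k(n)\to\infty$ so slowly that this inequality holds and $B_n=o(\log n)$. ∎

### A.6 Proof of Theorem 4.1

Write $x^0=1$, $x^1(z)=2z-1$, $J=[1/4,3/4]$ and $f_b=\beta_b^0+x^1\beta_b^1$. Fix a small $\eta>0$. The constants in $O(\cdot)$ below are absolute. Choose a smooth $\chi$, compactly supported in $(0,1)$, with
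$$
0\le\chi\le w,\qquad |x^1|\chi\le w/2,\qquad \chi\ge(1-\eta)w\ \text{ on }J .
$$
Choose a smooth 1-periodic $\psi$ with mean zero and range $[-1/2,3/2]$. Put $\psi_N=\psi(N\cdot)$, $f=(\chi\psi_N)'$ and $\beta=(f,0)$.

We have $x^1f=(x^1\chi\psi_N)'-2\chi\psi_N$. As $N\to\infty$, the bounded functions $\chi\psi_N$ have primitives tending uniformly to zero, so $\|\chi\psi_N\|_*\to0$. For large $N$, Lemma A.2 therefore applies with
$$
\phi^j=(x^j\chi)'/2,\qquad \omega=(1,\tfrac12+\eta),\qquad \Lambda=2 .
$$
Also $|\tau_0|=O(1)$. Take $N=\lceil C_\eta\sqrt{\lambda B}\rceil$ so large that (2) gives $\|f_b\|\le\eta^2N/2$ for all $b\le B$.

Fix $b<B$, and call a period of $\psi_N$ *good* if the integral of $|f_b|$ over it is at most $\eta$. The other periods have total length at most $\eta/2$. So $J$ contains a good period within $\eta$ of each of its ends. Put
$$
F^j(t)=\int_0^tx^jf_b,\qquad A^j(t)=\frac{x^j(t)\chi(t)/2-F^j(t)-t\bar u_b^j}{w(t)} .
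$$
For $t\in J$,
$$
\langle u_b^j,h_t\rangle=\frac{x^j(t)\chi(t)}{w(t)}\Big(\psi_N(t)-\frac12\Big)+A^j(t)+O(\eta).
$$
On a good period in $J$, the function $A^j$ varies by $O(\eta)$, while $\psi_N-1/2$ attains both $1$ and $-1$. So at every point $t$ of such a period,
$$
(\tau_b^j)^2\ge(\bar u_b^j)^2+\big(|x^j(t)|+|A^j(t)|-O(\eta)\big)_+^2 . \tag{10}
$$
Applying this on the two end periods gives $\tau_b^j\ge\omega^j-O(\eta)$.

Let $\varepsilon=(|\tau_b-\omega|+\eta)^{1/2}$. We claim that $\varepsilon$ is bounded below by an absolute constant, and we may assume $\varepsilon\le1$. By (10),

- $\bar u_b^j=O(\varepsilon)$ for $j=0,1$;
- $F^0=w/2+O(\varepsilon)$ on all good periods in $J$;
- $F^1=x^1w/2+O(\varepsilon)$ on the two end periods.

Moreover $F^0=O(1)$ on all of $J$, because $\tau_b^0=O(1)$. Integration by parts gives $x^1F^0-F^1=2\int_0^tF^0$. Evaluating this at points $t<t'$ of the two end periods and subtracting,
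$$
O(\varepsilon)=2\int_t^{t'}F^0=\int_Jw+O(\varepsilon).
$$
This proves the claim.

For sufficiently small absolute constants $\eta$ and $\lambda_0$, (3) now gives $G_b\ge c>0$. Then (2) gives $\|\beta_B\|\ge c\lambda B$, and we divide by $\|\beta\|_{C^\alpha}\le C(\lambda B)^{(1+\alpha)/2}$. Sharpness for $\alpha=0$ follows from Lemma 3.1(a). ∎
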